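\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{The Critical Regularization Level for\\ Regularized Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the regularization parameter $\nu$ of regularized Stein variational gradient descent (R-SVGD) can be when $N$ particles are used. For dissipative targets and inverse multiquadric kernels the critical level is $N^{-2}$, in every dimension. If $\nu=N^{-a}$ with $a<2$, the time-averaged regularized Fisher information of the particles tends to zero at a polynomial rate. If $a>2$, it is $N^{a-2+o(1)}$ even for the best averaging horizon. For the Gaussian kernel with bandwidth $\ell$, the critical exponent lies between $2$ and $2+O(\ell^2)$. For this kernel and much smaller $\nu$ the particles condense: within unit time, an exact sample from the target is driven to $W_1$ distance at least $c/\log N$ from it. The lower bounds hold for every trajectory started in a ball of radius $O(\sqrt{\log N})$. They follow from an obstruction to solving the Fokker--Planck equation with any system of equally weighted particles.
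\end{abstract}

\section{Introduction}

Let $\pi\propto e^{-V}$ be a probability density on $\R^d$ that is to be sampled using only $\nabla V$. The Wasserstein gradient flow (WGF) of $\KL(\cdot|\pi)$ is the Fokker--Planck equation \citep{jko},
\begin{equation}\label{eq:WGF}
\partial_t\rho_t=\nabla\cdot\Big(\rho_t\nabla\log\frac{\rho_t}{\pi}\Big).
\end{equation}
Its velocity is undefined for an empirical measure. Stein variational gradient descent (SVGD) \citep{liuwang} repairs this by applying a kernel integral operator $\mathcal T_{k,\rho}$ to the velocity, which changes the flow. The regularized flow (R-SVGF) of \citet{he24},
\[
\partial_t\rho_t=\nabla\cdot\Big(\rho_t\big((1-\nu)\mathcal T_{k,\rho_t}+\nu I\big)^{-1}\mathcal T_{k,\rho_t}\nabla\log\frac{\rho_t}{\pi}\Big),
\]
can still be run with particles, and formally returns to \eqref{eq:WGF} as $\nu\to0$. One would therefore like to take $\nu$ as small as the number $N$ of particles permits.

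Finite-particle rates for SVGD were first proved by \citet{shi}, and reached the Monte Carlo order through the joint entropy method of \citet{bbg}. \citet{he26} carried that method over to R-SVGD. Their central estimate bounds the time average of the regularized Fisher information $I_{\nu,\mathrm{Stein}}$ of the empirical measure, and it deteriorates as $\nu$ decreases. They interpret this as a trade-off caused by the ill-conditioned empirical resolvent. An upper bound cannot show whether such a trade-off exists. We ask whether it does, at what value of $\nu$ it sets in, and what then happens to the particles. Table~\ref{tab} summarizes the answers.

\begin{table}[t]
\centering\small
\caption{Finite-particle R-SVGD with $\nu=N^{-a}$. The first row includes the dependence $\beta_2\asymp\nu^{-3}$ of the constants in Theorem~1 of that paper; with those constants held fixed, the stated range is $a<2/3$. Our assumptions on the kernel and target are stronger than theirs.}\label{tab}
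\begin{tabular}{llll}
\toprule
Work & Kernel & Range & Conclusion\\
\midrule
\citet{he26}, continuous time & bounded, smooth & $a<2/7$ & $I_{\nu,\mathrm{Stein}}\to0$\\
\citet{he26}, discrete time & bounded, smooth & at best $a<1/3$ & $I_{\nu,\mathrm{Stein}}\to0$\\
Theorem~\ref{thm:upper} & IMQ, Gaussian & $a<2$ & $I_{\nu,\mathrm{Stein}}\to0$\\
Theorem~\ref{thm:lower} & IMQ & $a>2$ & $I_{\nu,\mathrm{Stein}}\to\infty$\\
Theorem~\ref{thm:lower} & Gaussian & $a>2+O(\ell^2)$ & $I_{\nu,\mathrm{Stein}}\to\infty$\\
Theorem~\ref{thm:cond} & Gaussian & $a\ge a_\delta$ & $W_1$ error reaches $N^{-\delta}$\\
\bottomrule
\end{tabular}
\end{table}

The trade-off is real, but it begins much later than the known bounds suggest. For inverse multiquadric (IMQ) kernels the cost of a small regularizer is $1/(N^2\nu)$, up to a factor $N^{o(1)}$. The exponent does not depend on the dimension, because the cost comes from the mass $1/N$ of the outermost particle.

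For the Gaussian kernel, this defect at the edge of the cloud spreads to its center when $\nu$ is much smaller. There are then times at which half of the unit ball is at distance $c/\log N$ from every particle, whereas the spacing of an independent sample is about $N^{-1/d}$. So sending $\nu\to0$ too quickly ruins the approximation of \eqref{eq:WGF} that it was meant to improve.

\subsection{R-SVGD Dynamics}

Let $\Hk$ be the reproducing kernel Hilbert space of $k$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\Hk$ or $\Hk^d$. For a configuration $\underline x=(x^1,\dots,x^N)$, let $\rho^N=\frac1N\sum_i\delta_{x^i}$ and $k_i=k(\cdot,x^i)$. Define the covariance operator $S$ and the SVGD direction $b\in\Hk^d$ by
\[
S=\frac1N\sum_{i=1}^Nk_i\otimes k_i,\qquad \langle b,f\rangle=\int(\nabla\cdot f-\nabla V\cdot f)\,\dee\rho^N\quad(f\in\Hk^d).
\]
The finite-particle R-SVGF is
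\begin{equation}\label{eq:ode}
\dot x^i=v(x^i),\qquad v=Gb,\qquad G=\big((1-\nu)S+\nu I\big)^{-1}.
\end{equation}
In terms of the Gram matrix $K$, this reads $(\frac{1-\nu}NK+\nu I_N)\dot{\underline x}=(b(x^i))_{i\le N}$. The R-SVGD algorithm is the explicit Euler scheme for \eqref{eq:ode} with step size $h$. The regularized Fisher information is
\begin{equation}\label{eq:I}
I_\nu\coloneqq I_{\nu,\mathrm{Stein}}(\rho^N|\pi)=\langle b,Gb\rangle=(1-\nu)\int|v|^2\dee\rho^N+\nu\|v\|^2 .
\end{equation}
We write $\rho^N(t)$ and $I_\nu(t)$ for these objects along \eqref{eq:ode}.

Let $\A=\Delta-\nabla V\cdot\nabla$, and call $r=\nu v$ the \emph{residual}. Pairing $(1-\nu)Sv=b-r$ with $\nabla g\in\Hk^d$ gives
\begin{equation}\label{eq:weak}
(1-\nu)\frac{\dee}{\dee t}\int g\,\dee\rho^N(t)=\int\A g\,\dee\rho^N(t)-\langle\nabla g,r\rangle,\qquad \|r\|^2\le\nu I_\nu .
\end{equation}
Thus the empirical measure solves \eqref{eq:WGF} weakly, up to a time change and an error of size $\sqrt{\nu I_\nu}$.

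\subsection{Main challenges}

For the upper bound we must control the self-interaction coefficient $C^*$ of \citet{he26} while losing only $\nu^{-1/2}$. We rewrite $C^*$ in terms of ridge leverage scores. Their sum is polylogarithmic on any unit cube, but each stray particle can add one to it, and entropy alone allows too many stray particles. We count them using \eqref{eq:weak}, which improves as $\nu$ decreases.

For the lower bound we must show that the error in \eqref{eq:weak} is at least about $1/N$, with no knowledge of the velocities. We use a family of smoothed versions of the radius $\max_i|x^i|$, indexed by a slope $\beta$. All of them stay close to the true radius, yet diffusion pushes the one with slope $\beta$ outward at speed $\beta$. Two different slopes are then incompatible unless the error is large.

\section{Critical Regularization for Finite-Particle R-SVGF}\label{sec:critical}

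We work under the following conditions.

\begin{assumption}\label{as:k}
For some $\ell>0$, $k$ is either the Gaussian kernel $\exp(-|x-y|^2/(2\ell^2))$ or an IMQ (rational quadratic) kernel $(1+|x-y|^2/\ell^2)^{-\alpha}$ with $\alpha>0$.
\end{assumption}

\begin{assumption}\label{as:V}
$V\in C^2(\R^d)$, and there are $0<c_V\le1\le C_V$ such that $|\nabla V(0)|\le C_V$ and, for all $x$,
\[
\|\nabla^2V(x)\|_{\mathrm{op}}\le C_V,\qquad x\cdot\nabla V(x)\ge c_V|x|^2-C_V .
\]
\end{assumption}

\begin{assumption}\label{as:init}
The initial particles are independent with law $\rho_0$, where $\KL(\rho_0|\pi)<\infty$ and $\int e^{c_0|x|^2}\dee\rho_0<\infty$ for some $c_0\in(0,1]$.
\end{assumption}

Assumption~\ref{as:V} requires no convexity. It covers finite Gaussian mixtures with a common covariance, and it implies that $\rho_0=\pi$ satisfies Assumption~\ref{as:init}.

Throughout, $\nu\in(0,1/2]$, $L=\log N$, $\Lambda=\log(N/\nu)$, and $B_R$ is the closed ball of radius $R$ about the origin. Constants $c,C$ may depend on $d,k,V,\rho_0$ and on the parameters $M,s$ below, but not on $N,\nu,T$. All statements are for $N\ge N_0$, where $N_0$ has the same dependence.

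\subsection{Convergence above the critical level}

Let $p^N(t)$ be the joint law of the particles. Our first result says that the entropy dissipation identity of the mean-field flow survives as long as $N^2\nu$ is large.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:k}--\ref{as:init} hold. For $T\ge1$, put
\[
\theta=\frac1{2d+4},\qquad \eta=\frac{1}{N^2\nu}\min\Big\{\frac{T^2}{\nu^2},\ (T\Lambda^d)^{4d+8}\Big\}.
\]
Then, for all $t\in[0,T]$,
\[
\bigg|\frac{\KL(p^N(t)|\pi^{\otimes N})}N+\int_0^t\E[I_\nu(t')]\,\dee t'-\KL(\rho_0|\pi)\bigg|\le C(\eta^\theta+\eta).
\]
In particular, $\frac1T\int_0^T\E[I_\nu(t)]\,\dee t\le C(1+\eta)/T$.
\end{theorem}

\begin{remark}[Fixed regularization]
When $N\nu^{3/2}\ge1$, the horizon $T=N\nu^{3/2}$ gives the rate $1/(N\nu^{3/2})$. For fixed $\nu$ this is $1/N$, compared with $N^{-2/3}$ in \citet[Corollary~1]{he26}.
\end{remark}

\subsection{Divergence below the critical level}

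The lower bounds need no randomness. We only assume that, for some $M\ge1$,
\begin{equation}\label{eq:start}
\max_i|x^i(0)|\le M\sqrt L,\qquad\text{and we set}\qquad \kappa=\frac{4C_V(M+10C_V)}{c_V}.
\end{equation}
Under Assumption~\ref{as:init} we take $M=\sqrt{2/c_0}$, so that \eqref{eq:start} holds with probability $1-O(1/N)$. Note that $\kappa$ does not depend on the kernel.

The next statement concerns arbitrary particle paths. For $s>0$, let $\phi_y(x)=\exp(-|x-y|^2/(2s^2))$.

\begin{proposition}[Equal weights cannot follow a diffusion]\label{prop:edge}
Let Assumption~\ref{as:V} hold, and let $s>0$ and $\vartheta\in[1/2,1]$. Let $x^1(t),\dots,x^N(t)$ be any continuous, piecewise $C^1$ paths on $[0,T]$, $T\ge1$, that satisfy \eqref{eq:start}. Put
\[
\varepsilon_t(y)=\vartheta\frac{\dee}{\dee t}\int\phi_y\,\dee\rho^N(t)-\int\A\phi_y\,\dee\rho^N(t),\qquad\gamma=1+\frac{\kappa^2s^2}2 .
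\]
\begin{enumerate}
\item[(1)] We have $\frac1T\int_0^T\sup_y|\varepsilon_t(y)|\,\dee t\ge N^{-\gamma}$.
\item[(2)] There is $t_*\le1$ such that the particles stay in $B_{\kappa\sqrt L}$ on $[0,t_*]$ and
\[
\int_0^{t_*}\sup_{|y|\le(1+s^2)\kappa\sqrt L}|\varepsilon_t(y)|\,\dee t\ge N^{-\gamma}.
\]
\end{enumerate}
\end{proposition}

Call $s>0$ \emph{admissible} if $k$ is an IMQ kernel, or if $k$ is Gaussian and $s\ge\ell$. For such $s$, the functions $\phi_y$ may be used in \eqref{eq:weak}.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:k} and \ref{as:V} hold, and let $s$ be admissible. Every solution of \eqref{eq:ode} that satisfies \eqref{eq:start} obeys
\[
\frac1T\int_0^TI_\nu(t)\,\dee t\ge\frac{c}{N^{2+\kappa^2s^2}\,\nu}\qquad\text{for all }T\ge1 .
\]
The same bound holds for the average of $I_\nu$ over the iterates $0,\dots,n-1$ of the R-SVGD algorithm, provided that $T=nh\ge1$ and $hT^2\le\nu\le N^{-2-\kappa^2s^2}$.
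\end{theorem}

\begin{corollary}[The critical exponent]\label{cor:critical}
Let Assumptions~\ref{as:k}--\ref{as:init} hold, fix $a>0$, and let $\nu=N^{-a}$. Put $\mathcal I_N=\inf_{T\ge1}\frac1T\int_0^T\E[I_\nu(t)]\,\dee t$.
\begin{enumerate}
\item[(1)] If $a<2$, then $\mathcal I_N\le N^{-\frac{2-a}{4d+8}+o(1)}$.
\item[(2)] If $a>2$ and $k$ is an IMQ kernel, then $\mathcal I_N=N^{a-2+o(1)}$.
\item[(3)] If $a>2$ and $k$ is Gaussian, then $cN^{a-2-\kappa^2\ell^2}\le\mathcal I_N\le N^{a-2+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Scope]
Since $I_{\nu,\mathrm{Stein}}(\cdot|\pi)$ is convex \citep{he26}, the upper bounds pass to the time-averaged and annealed measures. The lower bounds concern the instantaneous empirical measure and say nothing about those averages. We do not determine the exact critical exponent for a Gaussian kernel of fixed bandwidth. The upper bound is proved in continuous time only, and we do not claim that the rate in part (1) is sharp.
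\end{remark}

\section{Condensation of the R-SVGD Particles}\label{sec:cond}

The quantity $I_\nu$ becomes more demanding as $\nu$ decreases, so its divergence need not mean that the sample is poor. For the Gaussian kernel we now show that the sample itself deteriorates.

\begin{theorem}\label{thm:cond}
Let $k$ be Gaussian with any bandwidth $\ell$, and let Assumption~\ref{as:V} hold. There is a constant $A=A(d,\ell,V,M)\ge3$ with the following property. Suppose that
\begin{equation}\label{eq:smallnu}
1\le\varrho\le\sqrt L,\qquad\nu\le\Big(\frac{\varrho}{A\sqrt L}\Big)^{AL}.
\end{equation}
Let $\mathcal C$ be the set of times $t\in[0,1]$ at which more than half of the volume of $B_\varrho$ lies at distance greater than $\varrho/(AL)$ from every particle. Then $\mathcal C$ has positive measure for every solution of \eqref{eq:ode} that satisfies \eqref{eq:start}. Under Assumption~\ref{as:init}, its measure is at least $N^{-\kappa^2\ell^2}\Lambda^{-C}$ with probability tending to one.
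\end{theorem}

At these times the empirical measure is far from every density that is bounded below on $B_\varrho$. The effect is easiest to see when $\rho_0=\pi$, since the WGF is then stationary.

\begin{corollary}[Loss of an exact sample]\label{cor:W1}
Let $k$ be Gaussian, let Assumption~\ref{as:V} hold, and start from $\pi^{\otimes N}$. Write $W(t)=W_1(\rho^N(t),\pi)$.
\begin{enumerate}
\item[(1)] If $\nu=N^{-a}$ with $0<a<2$, then $\sup_{t\le1}\E[W(t)]\le N^{-\frac{2-a}{4d+8}+o(1)}$.
\item[(2)] Let $\delta\in(0,1)$, and let $\nu=N^{-a}$ with a fixed $a\ge a_\delta\coloneqq A\log(A\sqrt{2C_V/\delta})$. With probability tending to one,
\[
\sup_{t\le1}W(t)\ge N^{-\delta},\qquad\int_0^1W(t)\,\dee t\ge N^{-\delta-\kappa^2\ell^2}.
\]
\item[(3)] If $\nu\le N^{-A\log\log N}$, then $\sup_{t\le1}W(t)\ge c/\log N$ with probability tending to one.
\end{enumerate}
\end{corollary}

\begin{remark}
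For $d\ge3$ the initial error is of order $N^{-1/d}$. By part (2), a polynomially small $\nu$ makes the error exceed any prescribed negative power of $N$. For a small fixed bandwidth this holds for the time average as well.
\end{remark}

At $\nu=0$, the matrix form of \eqref{eq:ode} still makes sense while the particles are distinct. On the line it always breaks down.

\begin{proposition}[No regularization]\label{prop:zero}
Let $d=1$, let $k$ be Gaussian, and let Assumption~\ref{as:V} hold. The system $\frac1NK\dot{\underline x}=(b(x^i))_{i\le N}$ has no solution on $[0,1]$ that satisfies \eqref{eq:start} and keeps the particles distinct.
\end{proposition}

\appendix

\section{Additional Related Works}

Recent finite-particle results for SVGD weaken its assumptions \citep{zliu}, give propagation of chaos uniformly in time \citep{bbk}, add Langevin noise \citep{bk}, or change the kernel \citep{th1,th2}. They do not treat the resolvent in \eqref{eq:ode}, and we know of no earlier lower bound in terms of $\nu$. A similar resolvent appears in the score estimator of \citet{lt} and the particle method of \citet{gfsf}. The collapse of SVGD studied by \citet{zhuo} is caused by high dimension, whereas here $d$ is fixed and $N\to\infty$.

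Proposition~\ref{prop:edge} is a dynamical relative of classical facts about equal-weight quadrature, which go back to Bernstein. Such rules have very limited degree for Hermite weights \citep{gautschi}, and optimized rules develop multiple nodes \citep{gy}. The idea that a cutoff at mass $1/N$ governs the motion of a front is familiar from \citet{bd}.

\section{Notations and Preliminaries}

We write $|\cdot|$ for both the Euclidean norm and Lebesgue measure, and $m_2=\int|x|^2\dee\rho^N$. Derivatives such as $\nabla k_i$ are derivatives of the $\Hk$-valued map $x\mapsto k(\cdot,x)$ at $x^i$.

\paragraph{The kernels.} We have $k(x,y)=\psi(x-y)=\E[e^{\mathrm i\xi\cdot(x-y)}]$, where $\xi=Z/\ell$ for the Gaussian kernel and $\xi=\sqrt{2\Gamma}Z/\ell$ for the IMQ kernel. Here $Z$ is standard normal and $\Gamma$ is an independent $\mathrm{Gamma}(\alpha,1)$ variable. In both cases, for some $c_1>0$,
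\begin{equation}\label{eq:kernel}
\E[e^{c_1|\xi|}]<\infty,\qquad|\Delta\psi(z)|\le C(1+|z|)^{-2}.
\end{equation}
The map $k(\cdot,x)\mapsto e^{\mathrm i\xi\cdot x}$ extends to a linear isometry from $\Hk$ into $L^2$. Hence each derivative of $x\mapsto k(\cdot,x)$ is bounded in $\Hk$.

If $\sigma$ is the density of $\xi$, then $\|f\|^2$ is a constant multiple of $\int|\hat f|^2/\sigma$. For admissible $s$ we have $\sigma(\xi)\ge ce^{-s^2|\xi|^2/2}$. In the IMQ case this follows by restricting to the event $s^{-2}\le2\Gamma/\ell^2\le2s^{-2}$. Therefore
\begin{equation}\label{eq:adm}
\nabla\phi_y\in\Hk^d\quad\text{and}\quad\sup_y\|\nabla\phi_y\|\le C\qquad\text{for admissible }s.
\end{equation}

\paragraph{A priori bounds.} Assumption~\ref{as:V} gives $|\nabla V(x)|\le C_V(1+|x|)$. From $0\preceq G\preceq\nu^{-1}I$ and \eqref{eq:I},
\begin{equation}\label{eq:apriori}
\|r\|\le\|b\|\le C\sqrt{1+m_2},\qquad\int|v|^2\dee\rho^N\le2I_\nu\le\frac{2\|b\|^2}\nu,\qquad\max_i|r(x^i)|\le\sqrt{2N\nu}\,\|b\| .
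\end{equation}
The vector field in \eqref{eq:ode} is $C^1$ and has linear growth, so it generates a global flow of $C^1$ diffeomorphisms.

\paragraph{Self-interaction and leverage scores.} The function $v$ depends on the configuration. Let $\partial_{x^i_l}v$ be its derivative with respect to the $l$th coordinate of $x^i$. The self-interaction coefficient of \citet{he26} is
\[
C^*=-\sum_{i=1}^N\sum_{l=1}^d(\partial_{x^i_l}v_l)(x^i).
\]
The ridge leverage scores \citep{am} and their sum are
\[
\tau_i=\frac{1-\nu}N\langle k_i,Gk_i\rangle,\qquad D=\sum_i\tau_i=(1-\nu)\tr(SG).
\]
Since $\frac{1-\nu}Nk_i\otimes k_i\preceq G^{-1}$ and $\tr S=1$, we have $0\le\tau_i\le1$ and $D\le1/\nu$.

\section{Proofs for Section~\ref{sec:critical}}

We derive Theorem~\ref{thm:upper} from Lemmas~\ref{lem:C} and \ref{lem:D}, which are proved after it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F_i(\underline x)=v(x^i)$. The chain rule and the definition of $b$ give
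\[
\sum_i\big(\nabla_{x^i}\cdot F_i-\nabla V(x^i)\cdot F_i\big)=N\langle b,v\rangle-C^*=NI_\nu-C^* .
\]
By Liouville's formula, $\log(p^N(t)/\pi^{\otimes N})$ decreases along each trajectory at this rate. For fixed $N$ and $\nu$, the rate grows at most quadratically in $\underline x$, by \eqref{eq:apriori} and Lemma~\ref{lem:C}. We may therefore take expectations. With $H(t)=\KL(p^N(t)|\pi^{\otimes N})/N$, this gives the identity of \citet{he26}:
\begin{equation}\label{eq:entropy}
H(t)+\int_0^t\E[I_\nu]\,\dee t'=\KL(\rho_0|\pi)+\frac1N\int_0^t\E[C^*]\,\dee t' .
\end{equation}
Define the finite quantities
\[
\zeta=\frac1{N^2\nu},\qquad\mathcal R=\frac1N\int_0^T\E|C^*|\,\dee t,\qquad Y=1+\sup_{t\le T}H(t)+\int_0^T\E[I_\nu]\,\dee t .
\]
It suffices to show that $\mathcal R\le C(\eta^\theta+\eta)$. By \eqref{eq:entropy}, $Y\le C+2\mathcal R$. Since $\int e^{c|x|^2}\dee\pi<\infty$ for some $c>0$, the Donsker--Varadhan inequality gives $\E[m_2(t)]\le C(1+H(t))\le CY$. Lemma~\ref{lem:C} and Cauchy--Schwarz now yield
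\begin{equation}\label{eq:R}
\mathcal R\le CT\Big(\zeta\,Y\sup_{t\le T}\E[X(t)]\Big)^{1/2},\qquad X=\min\{\nu^{-2},\Lambda^d(1+D)^{2-4\theta}\}.
\end{equation}

First use $X\le\nu^{-2}$. With $\eta_1=\zeta T^2/\nu^2$ we get $\mathcal R\le C\sqrt{\eta_1Y}$. Hence $Y\le C(1+\eta_1)$ and $\mathcal R\le C(\eta_1^{1/2}+\eta_1)\le C(\eta_1^\theta+\eta_1)$.

Next, Lemma~\ref{lem:D} and Jensen's inequality give $\E[X(t)]\le C\Lambda^{4d}T^2(1+Y/\zeta)^{1-2\theta}$. With $\eta_2=\zeta(T\Lambda^d)^{2/\theta}\ge\zeta$, the bound \eqref{eq:R} becomes
\[
\mathcal R\le C(T\Lambda^d)^2\zeta^\theta(Y+\zeta)^{1-\theta}=C\eta_2^\theta(Y+\zeta)^{1-\theta}.
\]
Since $Y+\zeta\le C+\eta_2+2\mathcal R$, Young's inequality gives $Y+\zeta\le C(1+\eta_2)$. Thus $\mathcal R\le C(\eta_2^\theta+\eta_2)$. Finally, $\eta=\min\{\eta_1,\eta_2\}$.
\end{proof}

The first lemma uses the principle that smoothness bounds kernel eigenvalues for every design \citep{belkin}.

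\begin{lemma}\label{lem:lev}
For every configuration and every ball $B$ of radius $R\ge1$, with any center, we have $\sum_{x^i\in B}\tau_i\le CR^d\Lambda^d$.
\end{lemma}

\begin{proof}
By covering, it suffices to prove the bound $C\Lambda^d$ for a ball $B$ of radius $c_1/4$ with center $x_0$. Let $S_B=\frac1N\sum_{x^i\in B}k_i\otimes k_i$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Since $S_B\preceq S$,
\[
\sum_{x^i\in B}\tau_i\le(1-\nu)\tr\big[S_B((1-\nu)S_B+\nu I)^{-1}\big]\le\sum_j\min\{1,\lambda_j/\nu\}.
\]
Let $n=\lceil\Lambda\rceil$, and let $U\subset\Hk$ be the span of the derivatives of $x\mapsto k(\cdot,x)$ at $x_0$ of order less than $n$. Then $\dim U\le n^d$. For $x\in B$, the Taylor remainder of $e^{\mathrm i\xi\cdot x}$ is at most $(c_1|\xi|/4)^n/n!\le2^{-n}e^{c_1|\xi|/2}$. By \eqref{eq:kernel}, $\operatorname{dist}(k(\cdot,x),U)^2\le C4^{-n}\le C\nu$. Ky Fan's principle gives
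\[
\sum_{j>\dim U}\lambda_j\le\frac1N\sum_{x^i\in B}\operatorname{dist}(k_i,U)^2\le C\nu .
\]
Hence $\sum_{x^i\in B}\tau_i\le n^d+C$.
\end{proof}

\begin{lemma}[Pointwise bound for $C^*$]\label{lem:C}
With $X$ as in \eqref{eq:R}, every configuration satisfies
\[
|C^*|\le C\sqrt{X/\nu}\,\big(\sqrt{I_\nu}+\sqrt{1+m_2}\big).
\]
\end{lemma}

\begin{proof}
Differentiating $((1-\nu)S+\nu I)v_l=b_l$ gives
\[
\partial_{x^i_l}v_l=G\Big[\partial_{x^i_l}b_l-\frac{1-\nu}N\big(v_l(x^i)\,\partial_lk_i+(\partial_lv_l)(x^i)\,k_i\big)\Big].
\]
Since $b=\frac1N\sum_j(\nabla k_j-\nabla V(x^j)k_j)$, we have $\sum_l\partial_{x^i_l}b_l=w_i/N$, where
\[
w_i=\Delta k_i-\nabla V(x^i)\cdot\nabla k_i-\Delta V(x^i)k_i,\qquad\|w_i\|\le C(1+|x^i|).
\]
Pairing with $k_i$ and summing,
\begin{equation}\label{eq:Cstar}
C^*=\frac1N\sum_i\big\langle Gk_i,\ (1-\nu)\,v(x^i)\cdot\nabla k_i-w_i\big\rangle+\Big\langle v,\sum_i\tau_i\nabla k_i\Big\rangle .
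\end{equation}
From $G^2\preceq G/\nu$ we get $\frac1N\sum_i\|Gk_i\|^2\le2D/\nu\le2X/\nu$. Cauchy--Schwarz and \eqref{eq:apriori} then bound the first term of \eqref{eq:Cstar} as required.

For the second term, $\|v\|^2\le I_\nu/\nu$, so it suffices to show that
\[
\Big\|\sum_i\tau_i\nabla k_i\Big\|^2=-\sum_{i,j}\tau_i\tau_j\,\Delta\psi(x^i-x^j)\le CX .
\]
The sum is at most $CD^2\le C\nu^{-2}$. Now fix $i$ and split the sum over $j$ at $|x^j-x^i|=R\coloneqq(1+D)^{1/(d+2)}$. Lemma~\ref{lem:lev} and \eqref{eq:kernel} give
\[
\sum_j\tau_j|\Delta\psi(x^i-x^j)|\le CR^d\Lambda^d+CR^{-2}D\le C\Lambda^d(1+D)^{d/(d+2)}.
\]
Multiply by $\tau_i$, sum over $i$, and note that $1+\frac d{d+2}=2-4\theta$.
\end{proof}

\begin{lemma}[Leverage along the flow]\label{lem:D}
Under Assumptions~\ref{as:k}--\ref{as:init}, for $T\ge1$ and $t\le T$,
\[
\E[(1+D(t))^2]\le C\Lambda^{3d}T^2\Big(1+N^2\nu\int_0^T\E[I_\nu]\,\dee t'\Big).
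\]
\end{lemma}

\begin{proof}
Take the admissible value $s=\max\{\ell,\sqrt{8/c_V}\}$, and let $R=M_0\sqrt L$ with a large constant $M_0$. Define
\[
g(x)=\mathbb P(|x+sZ|>R)=1-c_s\int_{B_R}\phi_y(x)\,\dee y,
\]
where $c_s$ is the Gaussian normalizing constant. Then $0\le g\le1$ and $g\ge1/2$ outside $B_R$. By \eqref{eq:adm}, $\|\nabla g\|\le CR^d$.

We claim that $\A g\le1/N$. By the divergence theorem,
\[
\nabla g(x)=c_s\int_{\partial B_R}\frac yR\,\phi_y(x)\,\dee y,\qquad
\A g(x)=c_s\int_{\partial B_R}\Big[\frac R{s^2}-\frac yR\cdot\Big(\frac x{s^2}+\nabla V(x)\Big)\Big]\phi_y(x)\,\dee y ,
\]
where $\dee y$ is now surface measure. For $|x|\le R/2$ we have $\phi_y(x)\le e^{-R^2/(8s^2)}$ on $\partial B_R$. If $M_0$ is large, then $|\A g|\le1/N$ and also $g\le1/N$ on $B_{R/2}$.

Now let $|x|>R/2$. By symmetry, the mean of $y/R$ under the weight $\phi_y(x)\propto e^{x\cdot y/s^2}$ on $\partial B_R$ is $\chi x/|x|$. The number $\chi$ depends only on $R|x|/s^2$ and tends to $1$ as that quantity grows. For large $N$ we thus have $\chi\ge1/2$ and $x\cdot\nabla V(x)/|x|\ge c_VR/4$. The mean of the bracket is then at most $R/s^2-c_VR/8\le0$. This proves the claim.

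Let $n_0$ be the number of initial particles outside $B_{R/2}$. For large $M_0$,
\[
\E[n_0^2]\le N\E[n_0]\le CN^2e^{-c_0R^2/4}\le C .
\]
By \eqref{eq:weak},
\[
N\int g\,\dee\rho^N(t)\le1+n_0+2T+CR^dN\sqrt\nu\int_0^T\sqrt{I_\nu}\,\dee t' .
\]
Lemma~\ref{lem:lev} and $\tau_i\le1$ give $D(t)\le CR^d\Lambda^d+2N\int g\,\dee\rho^N(t)$. Square this, use $R^2\le C\Lambda$ and Cauchy--Schwarz in time, and take expectations.
\end{proof}

We turn to the lower bounds.

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Let $R(t)=\max_i|x^i(t)|$ and $u_t(y)=\int\phi_y\,\dee\rho^N(t)$. For $\sqrt L\le\beta\le\kappa\sqrt L$, define the smoothed radius
\[
R_\beta(t)=\frac1\beta\max_{y\in\R^d}\big[\log u_t(y)+\beta|y|\big]-\frac{s^2\beta}2 .
\]
We have $\frac1N\max_i\phi_y(x^i)\le u_t(y)\le\max_i\phi_y(x^i)$ and $\max_y[\log\phi_y(x)+\beta|y|]=\beta|x|+s^2\beta^2/2$. Hence
\begin{equation}\label{eq:close}
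R(t)-L/\beta\le R_\beta(t)\le R(t).
\end{equation}

\emph{Step 1: the maximizer.} Fix $t$ and a maximizer $y$. Then $y\neq0$, since $\log u_t$ is smooth and $|\cdot|$ has a corner at the origin. Put $\omega=y/|y|$. The point $y$ also maximizes the smooth function $y'\mapsto\log u_t(y')+\beta\,\omega\cdot y'$.

Let $\E_y$ average over the particles with weights proportional to $\phi_y(x^i)$, and let $\bar x=\E_y[x]$. Direct differentiation gives
\[
\nabla\log u_t(y)=\frac{\bar x-y}{s^2},\qquad\Delta\log u_t(y)=\frac{\E_y|x-\bar x|^2}{s^4}-\frac d{s^2}.
\]
The first- and second-order conditions are therefore
\begin{equation}\label{eq:opt}
\bar x=y-s^2\beta\omega=z\omega,\quad\text{where }z=|y|-s^2\beta,\qquad\text{and}\qquad\E_y|x-\bar x|^2\le ds^2 .
\end{equation}
In particular $|z|\le R(t)$, so $|y|\le R(t)+s^2\beta$. By the definition of $R_\beta$,
\[
\log u_t(y)=\beta(R_\beta-z)-s^2\beta^2/2 .
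\]
Together with \eqref{eq:close} and $z\le R(t)$, this gives
\begin{equation}\label{eq:mass}
u_t(y)\ge N^{-1}e^{-s^2\beta^2/2}\ge N^{-\gamma}.
\end{equation}
Jensen's inequality gives $1/u_t(y)=\E_y[1/\phi_y(x)]\ge1/\phi_y(\bar x)=e^{s^2\beta^2/2}$. Hence $z\ge R_\beta\ge R(t)-\sqrt L$.

We deduce that
\begin{equation}\label{eq:drift}
c_VR(t)-4C_V\sqrt L\le\omega\cdot\nabla V(\bar x)\le C_V(1+R(t)).
\end{equation}
The upper bound holds because $|\bar x|\le R(t)$. If $z\ge1$, the lower bound follows from $\omega\cdot\nabla V(z\omega)\ge c_Vz-C_V$. If $z<1$, it follows from $|z|\le\sqrt L$ and $R(t)\le2\sqrt L$.

\emph{Step 2: the speed of $R_\beta$.} We have
\[
\frac{\A\phi_y(x)}{\phi_y(x)}=\frac{|x-y|^2}{s^4}-\frac d{s^2}+\frac{\nabla V(x)\cdot(x-y)}{s^2}.
\]
Insert $x-y=(x-\bar x)-s^2\beta\omega$, and use \eqref{eq:opt} and the Lipschitz bound on $\nabla V$. For large $N$,
\begin{equation}\label{eq:gen}
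\bigg|\frac{\int\A\phi_y\,\dee\rho^N(t)}{u_t(y)}-\beta^2+\beta\,\omega\cdot\nabla V(\bar x)\bigg|\le\frac d{s^2}+C_Vd+C_Vs\sqrt d\,\beta\le\frac{\beta^2}2 .
\end{equation}
The maximizers stay bounded on $[0,T]$, so $R_\beta$ is Lipschitz. The function $t'\mapsto\beta R_\beta(t')-\log u_{t'}(y)$ has a minimum at $t'=t$. Thus $\beta\dot R_\beta(t)=\partial_tu_t(y)/u_t(y)$ for almost every $t$. Put
\[
f(t)=N^\gamma\sup_{|y|\le R(t)+s^2\kappa\sqrt L}|\varepsilon_t(y)|,\qquad\mathcal E(t)=\int_0^tf .
\]
Since $\beta\ge1$, the bounds \eqref{eq:mass}--\eqref{eq:gen} give, for almost every $t$,
\begin{equation}\label{eq:speed}
\frac\beta2-C_V(1+R)-f\ \le\ \vartheta\dot R_\beta\ \le\ \frac{3\beta}2+4C_V\sqrt L-c_VR+f .
\end{equation}

\emph{Step 3: two slopes.} Integrate the upper bound in \eqref{eq:speed} with $\beta=\sqrt L$. By \eqref{eq:start} and \eqref{eq:close}, for every $t\le T$,
\begin{equation}\label{eq:U}
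\frac{R(t)}2+c_V\int_0^tR\le(M+1+6C_Vt)\sqrt L+\mathcal E(t).
\end{equation}
Integrate the lower bound with $\beta=\kappa\sqrt L$. By \eqref{eq:close},
\[
\Big(\frac\kappa2-C_V\Big)t\sqrt L\le R(t)+\sqrt L+C_V\int_0^tR+\mathcal E(t).
\]
Let $q=2C_V/c_V\ge2$, so that $\kappa/2=q(M+10C_V)$. For $t\ge1$, \eqref{eq:U} bounds $R(t)+C_V\int_0^tR$ by $q(M+7C_V)t\sqrt L+q\mathcal E(t)$. Therefore
\[
(q+1)\,\mathcal E(t)\ge(3qC_V-C_V-1)\,t\sqrt L\ge(q+1)\,t\qquad(1\le t\le T).
\]
Taking $t=T$ proves (1). For (2), let $t_*\le1$ be the first time at which $\mathcal E=1$. By \eqref{eq:U}, $R(t)\le2(M+8C_V)\sqrt L\le\kappa\sqrt L$ on $[0,t_*]$. The integral bound then follows from $\mathcal E(t_*)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:edge}(1) with $\vartheta=1-\nu$. By \eqref{eq:weak} and \eqref{eq:adm},
\begin{equation}\label{eq:defect}
|\varepsilon_t(y)|=|\langle\nabla\phi_y,r\rangle|\le C\sqrt{\nu I_\nu(t)} .
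\end{equation}
The first claim follows from Cauchy--Schwarz in time, since $2\gamma=2+\kappa^2s^2$.

For the algorithm, interpolate the iterates linearly. Let $I_j$ and $m_{2,j}$ be the values of $I_\nu$ and $m_2$ at iterate $j$, and let $\bar I=\frac1n\sum_{j<n}I_j$. The bound \eqref{eq:defect} holds at the left end of each step. Uniformly in $y$, we have $|\nabla^2\phi_y|\le C$ and $|\nabla\A\phi_y(x)|\le C(1+|x|)$. Since $h\le1$, \eqref{eq:apriori} gives, throughout step $j$,
\[
\sup_y|\varepsilon_t(y)|\le C\sqrt{\nu I_j}+Ch(1+I_j+m_{2,j}).
\]
Also $\sqrt{m_{2,j}}\le M\sqrt L+h\sum_{j'<n}\sqrt{2I_{j'}}\le M\sqrt L+T\sqrt{2\bar I}$. Proposition~\ref{prop:edge}(1) yields
\[
N^{-\gamma}\le C\big(\sqrt{\nu\bar I}+hT^2\bar I+hL\big)\le C\big(\sqrt{\nu\bar I}+\nu\bar I+N^{-2\gamma}L\big).
\]
For large $N$ this forces $\nu\bar I\ge cN^{-2\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
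For (1), apply Theorem~\ref{thm:upper} with $T=(N^2\nu)^{1/(4d+8)}\Lambda^{-d}$, so that $\eta\le1$. For the upper bounds in (2) and (3), take $T=1$. For the lower bounds, apply Theorem~\ref{thm:lower} on the event \eqref{eq:start}, with $s$ arbitrarily small in (2) and $s=\ell$ in (3).
\end{proof}

\section{Proofs for Section~\ref{sec:cond}}

In this section $k$ is Gaussian and $s=\ell$. Then $\phi_y=k(\cdot,y)$ and $\nabla\phi_y=-\nabla_yk(\cdot,y)$, so \eqref{eq:weak} gives
\begin{equation}\label{eq:div}
\varepsilon_t(y)=\nabla\cdot r(y).
\end{equation}
For $f\in\Hk$, a unit vector $\omega$ and $n\ge1$, we also have
\begin{equation}\label{eq:deriv}
\sup_x|\partial_\omega^nf(x)|\le\big(\E|\xi\cdot\omega|^{2n}\big)^{1/2}\|f\|\le(\sqrt n/\ell)^n\|f\| .
\end{equation}
By \eqref{eq:apriori}, the residual is tiny at the particles. If they are well spread, Lemma~\ref{lem:sampling} below makes it tiny at the edge of the cloud as well. Proposition~\ref{prop:edge} shows that this cannot hold at all times.

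\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $R_1=(1+\ell^2)\kappa\sqrt L+1$ and $n=\lceil C_0L\rceil$. Here $C_0\ge2\gamma+1$ is a constant large enough that $\sqrt n\ge64e^2dR_1/\ell$. With $c_d$ from Lemma~\ref{lem:sampling}, choose a constant $A\ge3$ such that
\[
AL\ge n/c_d\ge2n,\qquad A\sqrt L\ge32e^2dR_1 .
\]
Then \eqref{eq:smallnu} gives $\nu\le e^{-AL}(\varrho/(32edR_1))^{2n}$, and therefore
\[
\sqrt{2N\nu}\,(32dR_1/\varrho)^n\le e^{-n}.
\]

Take $t_*$ from Proposition~\ref{prop:edge}(2), and let $t\in[0,t_*]\setminus\mathcal C$. At least half of $B_\varrho$ is then within distance $c_d\varrho/n$ of the particles. Lemma~\ref{lem:sampling} and \eqref{eq:apriori} give $\sup_{B_{R_1}}|r_l|\le3e^{-n}\|b\|$ for each coordinate $l$.

By \eqref{eq:deriv}, the second derivatives of $r_l$ are at most $C\|b\|$. Comparing $\partial_lr_l$ with a difference quotient of step $e^{-n/2}$, we get
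\[
\sup_{B_{R_1-1}}|\nabla\cdot r|\le Ce^{-n/2}\|b\|\le CN^{-\gamma-1/2}\sqrt L\le\tfrac12N^{-\gamma}.
\]
Here $\|b\|\le C\sqrt L$ because $t\le t_*$. By \eqref{eq:div}, the times outside $\mathcal C$ thus contribute at most $\frac12N^{-\gamma}$ to the integral in Proposition~\ref{prop:edge}(2). Using \eqref{eq:defect} on $\mathcal C$,
\begin{equation}\label{eq:measure}
\tfrac12N^{-\gamma}\le C\int_{\mathcal C}\sqrt{\nu I_\nu}\,\dee t\le C\Big(|\mathcal C|\;\nu\int_0^1I_\nu\,\dee t\Big)^{1/2}.
\end{equation}
Hence $|\mathcal C|>0$.

Now suppose that Assumption~\ref{as:init} holds. Since $\nu\le N^{-2}$, Theorem~\ref{thm:upper} gives $\nu\int_0^1\E[I_\nu]\,\dee t\le C\Lambda^{d(4d+8)}N^{-2}$. By Markov's inequality, $\nu\int_0^1I_\nu\,\dee t\le\Lambda^{d(4d+8)+1}N^{-2}$ with probability at least $1-C/\Lambda$. Insert this in \eqref{eq:measure} and use $2\gamma=2+\kappa^2\ell^2$.
\end{proof}

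The next lemma is a sampling inequality in the spirit of \citet{rz}. Its hypothesis is weaker than a bound on the fill distance, and we handle it by the idea behind the discrete Remez inequality of \citet{yomdin}. We use two published facts about a real polynomial $P\not\equiv0$ of degree at most $n$ on $\R^d$.
\begin{itemize}
\item \citet{wongkew}: for $0<\epsilon\le\varrho/n$, the points of $B_\varrho$ within distance $\epsilon$ of $\{P=0\}$ have volume at most $C_dn\epsilon\varrho^{d-1}$.
\item \citet{bg}: if $E\subset B_\varrho$ has positive measure, then $\sup_{B_\varrho}|P|\le(4d|B_\varrho|/|E|)^n\sup_E|P|$.
\end{itemize}

\begin{lemma}\label{lem:sampling}
There is $c_d\in(0,1/2]$, depending only on $d$, such that the following holds. Let $0<\varrho\le R$, and let $n$ be an integer with $\sqrt n\ge64e^2dR/\ell$. Suppose that at least half of the volume of $B_\varrho$ lies within distance $c_d\varrho/n$ of a finite set $\mathcal X$. Then every $f\in\Hk$ satisfies
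\[
\sup_{B_R}|f|\le(32dR/\varrho)^n\max_{\mathcal X}|f|+2e^{-n}\|f\| .
\]
\end{lemma}

\begin{proof}
We may discard the points of $\mathcal X$ outside $B_{2\varrho}$. Let $P$ be the Taylor polynomial of $f$ at the origin of degree $n-1$. By \eqref{eq:deriv},
\begin{equation}\label{eq:taylor}
|f(x)-P(x)|\le\Big(\frac{e|x|}{\ell\sqrt n}\Big)^n\|f\| .
\end{equation}
Fix $\lambda>\max_{\mathcal X}|P|$. A point within distance $c_d\varrho/n$ of $\mathcal X$ either satisfies $|P|\le\lambda$, or lies within that distance of the zero set of the nonzero polynomial $P^2-\lambda^2$. For small $c_d$, Wongkew's bound shows that points of the second kind fill at most a quarter of $B_\varrho$. Thus $|P|\le\lambda$ on at least a quarter of $B_\varrho$, and the Brudnyi--Ganzburg inequality gives $\sup_{B_\varrho}|P|\le(16d)^n\lambda$.

Chebyshev's growth bound on lines through the origin gives $\sup_{B_R}|P|\le(2R/\varrho)^n\sup_{B_\varrho}|P|$. Let $\lambda\downarrow\max_{\mathcal X}|P|$, and use \eqref{eq:taylor} on $\mathcal X$ and on $B_R$:
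\[
\sup_{B_R}|f|\le\Big(\frac{32dR}\varrho\Big)^n\Big[\max_{\mathcal X}|f|+\Big(\frac{2e\varrho}{\ell\sqrt n}\Big)^n\|f\|\Big]+\Big(\frac{eR}{\ell\sqrt n}\Big)^n\|f\| .
\]
By the condition on $n$, each of the two coefficients of $\|f\|$ is at most $e^{-n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:W1}]
(1) Since $\int e^{c|x|^2}\dee\pi<\infty$, every law $p$ on $\R^{dN}$ satisfies $W_1(p,\pi^{\otimes N})^2\le CN\,\KL(p|\pi^{\otimes N})$ for the metric $\sum_i|x^i-y^i|$ \citep{dgw}. The function $\underline x\mapsto W_1(\rho^N,\pi)$ is $1/N$-Lipschitz in that metric. Hence
\[
\E[W(t)]\le\E[W(0)]+C\sqrt{H(t)} .
\]
We have $\E[W(0)]\le CN^{-1/(d+2)}$ by \citet{fg}. Theorem~\ref{thm:upper} with $T=1$ gives $H(t)\le N^{-(2-a)\theta+o(1)}$.

(2) and (3) Assumption~\ref{as:V} gives $\pi\ge ce^{-C_V\varrho^2}$ on $B_\varrho$. The distance to the nearest particle is a $1$-Lipschitz function that vanishes on the support of $\rho^N(t)$. Testing with it shows that
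\[
W(t)\ge ce^{-C_V\varrho^2}/L\qquad\text{for }t\in\mathcal C .
\]
For (2), take $\varrho^2=\delta L/(2C_V)$. Then \eqref{eq:smallnu} reduces to $a\ge a_\delta$, and $W(t)\ge cN^{-\delta/2}/L$ on $\mathcal C$. Both claims follow from Theorem~\ref{thm:cond}, since $\Lambda=(1+a)L$. For (3), take $\varrho=1$. Then \eqref{eq:smallnu} holds as soon as $L\ge A^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Suppose that such a solution exists, and put $r=b-\frac1N\sum_j\dot x^jk_j$. This function vanishes at every particle, so it is orthogonal to each $k_j$ and $\|r\|\le\|b\|$. The identity in \eqref{eq:weak} holds with $\nu=0$ and this $r$, so $\varepsilon_t=r'$.

Take $t_*$ from Proposition~\ref{prop:edge}(2), and let $R_1=(1+\ell^2)\kappa\sqrt L$. For $t\le t_*$, Rolle's theorem gives $N-1$ zeros of $r'$ in $[-R_1,R_1]$, and $\|b\|\le C\sqrt L$. The interpolation remainder formula and \eqref{eq:deriv} yield
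\[
\sup_{|y|\le R_1}|r'(y)|\le\frac{(2R_1)^{N-1}}{(N-1)!}\Big(\frac{\sqrt N}\ell\Big)^N\|b\|\le e^{-N}
\]
for large $N$. This contradicts the integral bound in Proposition~\ref{prop:edge}(2).
\end{proof}

\end{document}
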